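Claude

*Autonomous unpublished manuscript*

Research Article

# Support Performance of Block Generalized Orthogonal Matching Pursuit with Signal Tails, Correlation-Bounded Noise, and Lower Isometry Order

The known guarantee that block generalized orthogonal matching pursuit (BgOMP) finds a correct block in every iteration assumes an exactly block $K$-sparse signal, noise of small Euclidean norm, and an isometry condition of order $NK+1$. Here $N$ blocks are selected per iteration. We relax these three assumptions and keep the sharp bound $\delta<1/\sqrt{K/N+1}$. The signal may have a tail, provided that its $K$ dominant blocks exceed an explicit threshold. In this threshold the overall size of the tail is multiplied by $\delta$, and the noise may be measured by its correlations with the blocks. For block length at least two, the threshold cannot be lowered when the noise is only correlation-bounded, the full order is used, and the tail parameters lie in a stated range. For sparse signals with Euclidean noise, order $K+N$ suffices once $K\ge4N^2(N-1)$. For $N\ge6$, a threshold of the same form ensures that the dominant blocks are selected within $K$ iterations under a bound on $\delta$ that does not depend on $K$.

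## 1. Introduction

Block generalized orthogonal matching pursuit (BgOMP) is the block form of generalized orthogonal matching pursuit [1]. It adds $N$ blocks to its support estimate in each iteration. Block structure occurs in multiband sampling and in multiple-measurement problems [2]. In such applications a few blocks dominate, but the others are seldom exactly zero.

Xia et al. [3] studied BgOMP under the block restricted isometry property (RIP). Their signal $\mathbf x$ has exactly $K$ nonzero blocks, indexed by $\Omega$, and their noise satisfies $\|\mathbf v\|_2\le\varepsilon$. Taken over all $K$ iterations, their hypotheses are

$$
\delta=\delta_{NK+1}<\frac1{\sqrt{K/N+1}},\qquad 
\min_{i\in\Omega}\|\mathbf x_i\|_2>\frac{2\varepsilon}{1-\sqrt{K/N+1}\,\delta}. \tag{1}
$$

Under (1), every iteration selects a new block of $\Omega$ until all have been found. The same isometry bound appears in [4, 5], and Chen and Ge [4] showed that it is sharp for this conclusion. The magnitude condition was refined for $N=1$ in [6].

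If single iterations are allowed to fail, bounds independent of $K$ are possible [7, 8]. For scalar blocks and $N\ge8$, Wang et al. [8] obtain stable recovery in $K$ iterations under $\delta_{(N+1)K}\le1/8$. There, and in the perturbation analysis [9], the tail of a nonsparse signal is added to the noise. Correlation-bounded noise was studied for $N=1$ in [10].

The aim of this paper is to weaken the hypotheses in (1) other than the sharp isometry bound. Theorem 1 contains the result of [3] and extends it in three ways:

- The tail costs its leading block norms plus $\delta$ times its overall size, instead of its full size.
- Part of the noise may be bounded only through its correlations with the blocks.
- For sparse signals with Euclidean noise, the order drops from $NK+1$ to at most $N+\max\{K,\lceil1+2N\sqrt{NK}\,\rceil\}$.

Theorem 2 gives converses for block length at least two. Theorem 3 carries the treatment of tails and noise to isometry bounds independent of $K$, for $N\ge6$. Throughout, support recovery means that the selected set contains $\Omega$.

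## 2. Preliminaries

We observe

$$
\mathbf Y=\mathbf A\mathbf x+\mathbf v, \tag{2}
$$

where $\mathbf x$ consists of $L$ blocks $\mathbf x_i\in\mathbb R^d$ and the real matrix $\mathbf A$ has corresponding column blocks $\mathbf A_i$. A set used as a subscript restricts to those blocks, with zeros filled in where needed. We write $\|\cdot\|$ for the Euclidean norm, $\|\mathbf x\|_{2,1}=\sum_i\|\mathbf x_i\|$, and $\mathbf P_S^\perp$ for the projection onto the orthogonal complement of the range of $\mathbf A_S$.

Put $\mathbf H=\mathbf A^T\mathbf A-\mathbf I$. The block restricted isometry constant $\delta_s$ [2] is the least number such that $|\mathbf z^T\mathbf H\mathbf z|\le\delta_s\|\mathbf z\|^2$ for all $\mathbf z$ with at most $s$ nonzero blocks.

> **Input:** $\mathbf A$, $\mathbf Y$, $K$, $N$.
> **Initialization:** $S_0=\emptyset$, $\mathbf r^0=\mathbf Y$.
> For $j=0,\dots,K-1$:
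> Step 1: Let $J$ consist of $N$ indices $i\notin S_j$ with the largest $\|\mathbf A_i^T\mathbf r^j\|$. Break ties arbitrarily, and take all indices if fewer than $N$ remain.
> Step 2: $S_{j+1}=S_j\cup J$.
> Step 3: $\mathbf r^{j+1}=\mathbf P_{S_{j+1}}^\perp\mathbf Y$.
> **Output:** $S_K$ and a least squares estimate $\hat{\mathbf x}$ supported on $S_K$.

ALGORITHM 1: BgOMP.

**Signal.** Let $\Omega$ be a set of $K$ blocks with $\|\mathbf x_i\|\ge a>0$ for $i\in\Omega$. The *tail* is $\mathbf x_{\Omega^c}$. Let $\mu$ be an upper bound for the mean of its $N$ largest block norms. Fix an integer $q\ge0$, and let $\rho\ge0$ satisfy

$$
\sum_i\frac{\|\mathbf x_i\|^2}{p_i}\le\rho^2\quad\text{for some }p_i\in(0,1]\text{ with }\sum_ip_i\le q. \tag{3}
$$

Both sums run over the nonzero blocks of the tail. The best $\rho$ is the block version of the $q$-support norm [11]. Three cases are useful:

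- For a sparse signal, take $\mu=\rho=q=0$.
- If the tail has at most $q$ nonzero blocks, take $\rho=\|\mathbf x_{\Omega^c}\|$.
- For any tail and $q\ge1$, the choice $p_i=\min\{1,q\|\mathbf x_i\|/\|\mathbf x_{\Omega^c}\|_{2,1}\}$ allows $\rho^2=\|\mathbf x_{\Omega^c}\|^2+\|\mathbf x_{\Omega^c}\|_{2,1}^2/q$.

**Noise.** We assume

$$
\mathbf v=\mathbf v'+\mathbf v'',\qquad \|\mathbf v'\|\le\varepsilon,\qquad \max_i\|\mathbf A_i^T\mathbf v''\|\le\eta. \tag{4}
$$

**Matrix.** Let $\delta_s\le\delta$ with $0<\delta<1$. A free parameter $\theta\in[\delta,1]$ trades the order $s$ against the effect of $\eta$. The value $\theta=1$ is allowed only if $\eta=0$. Put

$$
c=\frac{2\delta}{\delta+\theta},\qquad c_0=0,\qquad \nu=\frac{\theta}{\delta(1-\theta^2)}, \tag{5}
$$

with $\nu\eta^2=0$ when $\eta=0$. If every block has orthonormal columns, one may instead take $c=\delta/\theta$ and $c_0=1$. For $d=1$, this is the case of normalized columns. In both cases $c\le1$.

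## 3. Analysis of BgOMP

The order $NK+1$ arises because the selected set may contain many wrong blocks. These blocks can tolerate a much larger isometry constant than the blocks still competing for selection. The first lemma makes use of this.

**Lemma 1.** *Let $U\ne\emptyset$ and $S$ be disjoint, with $s\ge|U|+c_0+c|S|$. Every $\mathbf z$ supported on $U\cup S$ satisfies*

$$
|\mathbf z^T\mathbf H\mathbf z|\le\delta\|\mathbf z_U\|^2+\theta\|\mathbf z_S\|^2. \tag{6}
$$

*In particular, $\|\mathbf A\mathbf z\|^2\ge(1-\delta)\|\mathbf z_U\|^2$.*

The second lemma compares correlations with coefficients, an idea due to Davenport and Wakin [12]. It holds for a set $\Omega$ of any size, including the empty set.

**Lemma 2.** *Let $U\ne\emptyset$ and $S$ be disjoint, with $\Omega\subset U\cup S$ and $s\ge|U|+q+c_0+c|S|$. Put $\mathbf g=\mathbf A^T\mathbf P_S^\perp\mathbf Y$ and $\mathbf w=\mathbf A^T\mathbf v''$. Then*

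$$
\|\mathbf g_U-\mathbf x_U-\mathbf w_U\|\le\delta\sqrt{\|\mathbf x_{U\cap\Omega}\|^2+\rho^2+\nu|S|\eta^2}+\sqrt{1+\delta}\,\varepsilon. \tag{7}
$$

Both lemmas are proved in Appendix A. For real $k\in[1,K]$, define

$$
\Phi(k,\alpha)=\alpha-\mu-2\eta-\sqrt{\frac1k+\frac1N}\left(\delta\sqrt{k\alpha^2+\rho^2+\nu N(K-k)\eta^2}+\sqrt{1+\delta}\,\varepsilon\right). \tag{8}
$$

**Theorem 1.** *In the setting of Section 2, suppose that*

$$
s\ge N+q+c_0+\max\{K,\;1+cN(K-1)\} \tag{9}
$$

*and*

$$
\Phi(1,a)>0,\qquad\Phi(K,a)>0. \tag{10}
$$

*Then every iteration of BgOMP selects a new block of $\Omega$ until all have been selected. Hence $\Omega\subset S_K$. If the tail and the noise vanish, then $\hat{\mathbf x}=\mathbf x$.*

*Proof.* We first show that

$$
\Phi(k,\alpha)>0\quad\text{for all }k\in[1,K]\text{ and }\alpha\ge a. \tag{11}
$$

The inequality $\Phi(K,a)>0$ forces $\delta\sqrt{1+K/N}<1$. Hence $\partial_\alpha\Phi\ge1-\delta\sqrt{1+k/N}>0$, and it suffices to treat $\alpha=a$.

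Write the inner radicand in (8) as $C_0+C_1k$, where $C_0=\rho^2+\nu NK\eta^2\ge0$. If $C_1\le0$, then $\Phi(k,a)\ge\Phi(1,a)$. If $C_1>0$, both $1/k+1/N$ and $(1/k+1/N)(C_0+C_1k)$ are sums of powers of $k$ with nonnegative coefficients. They are therefore log-convex in $\ln k$, and their square roots are convex in $\ln k$. Thus $\Phi(k,a)$ is concave in $\ln k$, and (11) follows from (10).

Now suppose that each of the first $j$ iterations selected a block of $\Omega$, and that $\Lambda=\Omega\setminus S_j$ is nonempty. Then $|\Lambda|\le K-j$, so $j\le K-1$. Suppose that the next selected set $W$ is disjoint from $\Omega$. Then $|W|=N$ and $|S_j|=Nj$. By linearity in $j$,

$$
|\Lambda|+c|S_j|\le K-j+cNj\le\max\{K,1+cN(K-1)\}.
$$

By (9), Lemma 2 applies with $U=\Lambda\cup W$ and $S=S_j$. Put

$$
k=\frac{\|\mathbf x_\Lambda\|_{2,1}^2}{\|\mathbf x_\Lambda\|^2}\in[1,|\Lambda|],\qquad 
\alpha=\frac{\|\mathbf x_\Lambda\|^2}{\|\mathbf x_\Lambda\|_{2,1}}\ge a.
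$$

Then $\|\mathbf x_\Lambda\|^2=k\alpha^2$ and $|S_j|\le N(K-k)$.

As in [4, 5], we test the correlations against a vector that averages over the wrong blocks. Define

$$
\boldsymbol\phi_i=\frac{\mathbf x_i}{\|\mathbf x_\Lambda\|_{2,1}}\quad(i\in\Lambda),\qquad 
\boldsymbol\phi_l=-\frac{\mathbf g_l}{N\|\mathbf g_l\|}\quad(l\in W).
$$

If $\mathbf g_l=0$, take any $\boldsymbol\phi_l$ of norm $1/N$. We have $\|\boldsymbol\phi\|^2=1/k+1/N$, and the selection rule gives

$$
\langle\boldsymbol\phi,\mathbf g_U\rangle\le\max_{i\in\Lambda}\|\mathbf g_i\|-\min_{l\in W}\|\mathbf g_l\|\le0. \tag{12}
$$

On the other hand, $\langle\boldsymbol\phi,\mathbf x_U\rangle\ge\alpha-\mu$ and $|\langle\boldsymbol\phi,\mathbf w_U\rangle|\le2\eta$. By (7), the Cauchy–Schwarz inequality, and (11),

$$
\langle\boldsymbol\phi,\mathbf g_U\rangle\ge\Phi(k,\alpha)>0.
$$

This contradicts (12), and induction on $j$ proves the first assertion.

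Finally, let the tail and the noise vanish. Then $\mathbf z=\mathbf x-\hat{\mathbf x}$ is supported on $S_K$, and $\mathbf A\mathbf z=0$. Since $c\le1$, (9) gives $s\ge1+c_0+cNK$. Lemma 1 with $U=\{i\}$ and $S=S_K\setminus\{i\}$ shows that $\mathbf z_i=0$ for every $i\in S_K$. ∎

Let $\Phi^-$ denote (8) with $\theta=\delta$ and with $\sqrt{1+\delta}$ replaced by $\sqrt{1-\delta}$. For $\theta=\delta$ and $\varepsilon=0$, the two functions coincide. In that case, part (i) below shows that (10) is exact, apart from equality, on the stated range of parameters.

**Theorem 2.** *Let $d\ge2$ and $0<\delta<1$.*

*(i) Let $a>\mu$ and $N\mu^2\le\rho^2\le q\mu^2$. Suppose that $\Phi^-(k,a)<0$ for $k=1$ or $k=K$. Then there are $\mathbf A,\mathbf x,\mathbf v$ as in Section 2, with $\delta_s\le\delta$ for every $s$, such that some iteration selects no block of $\Omega$ although one remains. If $k=1$, then $\Omega\not\subset S_K$.*

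*(ii) Let $K\ge2$ and $2\le s<\frac{2\delta}{1+\delta}\bigl(N(K-1)+1\bigr)$. Then there are $\mathbf A$ with $\delta_s\le\delta$ and a block $K$-sparse $\mathbf x$ such that $\Omega\not\subset S_K$ for $\mathbf v=0$. If $2\le s<1+\delta N(K-1)$, the same holds with orthonormal blocks.*

*Proof.* We use three steps.

*Step 1.* Let $k\in\{1,K\}$. Consider a scalar problem with matrix $\mathbf B$, a set $S$ of $N(K-k)$ indices, a signal vanishing on $S$, and given noise. Appendix B embeds it in a block problem with the following properties:

- The signal gains $K-k$ arbitrarily large blocks in $S$. Its other block norms and the noise bounds are unchanged.
- The first $K-k$ iterations select exactly $S$.
- In the next iteration, the correlation norms are those of the scalar problem after projecting out $\mathbf B_S$.
- The bound $\delta_s\le\delta$ is preserved, and unit columns become orthonormal blocks.

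It therefore suffices to construct scalar problems.

*Step 2.* We prove (i). Take disjoint index sets $\Lambda,W,R,S$ of sizes $k$, $N$, $(q-N)_+$, and $N(K-k)$. Let the signal equal $a$ on $\Lambda$, $\mu$ on $W$, and zero on $S$. On $R$, choose entries in $[0,\mu]$ so that the tail has Euclidean norm $\rho$.

Let $\boldsymbol\phi$ equal $1/k$ on $\Lambda$, $-1/N$ on $W$, and zero elsewhere, and put $\hat{\boldsymbol\phi}=\boldsymbol\phi/\|\boldsymbol\phi\|$. Set

$$
E_0=\delta\sqrt{ka^2+\rho^2+\frac{|S|\eta^2}{1-\delta^2}},\qquad E=E_0+\sqrt{1-\delta}\,\varepsilon.
$$

Let $\mathbf z$ equal the signal off $S$ and $-\eta/(1-\delta^2)$ on $S$. Let $\mathbf y$ equal $-E_0\hat{\boldsymbol\phi}$ off $S$ and $\delta^2\eta/(1-\delta^2)$ on $S$. Direct substitution gives $\|\mathbf y\|=\delta\|\mathbf z\|$. Hence there is a symmetric $\mathbf H_0$, equal to $\delta$ times a reflection or the identity, with $\mathbf H_0\mathbf z=\mathbf y$. Put $\mathbf B=(\mathbf I+\mathbf H_0)^{1/2}$. All its isometry constants are at most $\delta$.

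Let $\mathbf w$ equal $-\eta$ on $\Lambda$, $\eta$ on $W\cup S$, and zero on $R$. The noise vectors

$$
\mathbf v''=\mathbf B^{-1}\mathbf w,\qquad \mathbf v'=-\sqrt{1-\delta}\,\varepsilon\,\mathbf B^{-1}\hat{\boldsymbol\phi}
$$

satisfy (4). The vector

$$
\mathbf g=\mathbf B^T(\mathbf B\mathbf z+\mathbf v)=\mathbf z+\mathbf y+\mathbf w-\sqrt{1-\delta}\,\varepsilon\hat{\boldsymbol\phi}
$$

vanishes on $S$. Also, $\mathbf B\mathbf z+\mathbf v$ differs from the measurement by a vector in the range of $\mathbf B_S$. It is therefore the residual after projecting out $\mathbf B_S$. The correlations on $\Lambda$ and $W$ are

$$
g_\Lambda=a-\eta-\frac{E}{k\|\boldsymbol\phi\|},\qquad g_W=\mu+\eta+\frac{E}{N\|\boldsymbol\phi\|},
$$

so $g_\Lambda-g_W=\Phi^-(k,a)<0$.

We still need $|g_\Lambda|<g_W$. Repeat the construction with $(\zeta\delta,\zeta\eta,\zeta\varepsilon)$ in place of $(\delta,\eta,\varepsilon)$, where $0<\zeta\le1$. This respects the original bounds. The difference $g_\Lambda-g_W$ is continuous in $\zeta$, tends to $a-\mu>0$ as $\zeta\to0$, and is negative at $\zeta=1$. At its largest zero, $g_\Lambda=g_W>0$. Just beyond that zero, $0<g_\Lambda<g_W$.

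Thus iteration $K-k+1$ selects no block of $\Lambda$. For $k=1$, this is the last iteration.

*Step 3.* We prove (ii). Put $n=N(K-1)+1$. Take a regular simplex $\mathbf b_i$, $i\in S\cup\{*\}$, with Gram matrix $(1+\delta')(\mathbf I-\mathbf 1\mathbf 1^T/n)$. These $n$ vectors sum to zero, and their isometry constant of order $s$ is

$$
\max\{\delta',\,(1+\delta')s/n-\delta'\}.
$$

Under the first hypothesis, this is less than $\delta$ for $\delta'$ slightly below $\delta$. Under the second, take $\delta'=1/(n-1)$. The vectors then have unit length, and the constant is $(s-1)/(n-1)<\delta$.

Let $\mathbf e_0,\dots,\mathbf e_N$ be orthonormal and orthogonal to the simplex. Replace $\mathbf b_*$ by $\sqrt{1-\xi^4}\,\mathbf b_*+\xi^2\mathbf e_0$. Add the $N$ columns $\sqrt{1-\xi^2}\,\mathbf e_l+\xi\mathbf e_0$, $1\le l\le N$. For small $\xi>0$, we still have $\delta_s\le\delta$.

Place the coefficient $1$ at $*$. After projecting out $\mathbf B_S$, the residual is $\xi^2\mathbf e_0$. Its correlation is $\xi^4$ with column $*$ and $\xi^3$ with each new column. By Step 1 with $k=1$, the last iteration misses $*$. ∎

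When individual iterations may fail, the dependence of $\delta$ on $K$ can be removed, as in [7, 8], while keeping the above form of the tail and noise terms. Define

$$
\lambda_N=\min_{0<u<1}\left\{\frac{16u^2}{9}+\frac1{Nu(1-u)}\right\}. \tag{13}
$$

This number decreases with $N$ and is $O(N^{-2/3})$. The choices $u=1/3$, $3/10$, and $1/4$ give $\lambda_6<0.95$, $\lambda_8<0.756$, and $\lambda_{16}\le4/9$.

**Theorem 3.** *In the setting of Section 2, let $N\ge6$ and $s\ge K+N+q+c_0+cN(K-1)$. Let $\mu_\infty$ be the largest block norm of the tail, and put*

$$
\Theta=\mu_\infty+\eta+\delta\sqrt{\rho^2+\nu N(K-1)\eta^2}+\sqrt{1+\delta}\,\varepsilon.
$$

*If*

$$
\bigl(1-\delta-\lambda_N(1+\delta)\bigr)a\ge4\Theta, \tag{14}
$$

*then $\Omega\subset S_K$.*

The proof is in Appendix C. For example, $N\ge16$, $\delta\le1/4$, and $a\ge21\Theta$ suffice. In the range of Theorem 2(i), with $\theta=\delta$, recovery can fail whenever $\mu<a<\sqrt{(1-\delta)/(1+\delta)}\,\Theta$. On that range, (14) is therefore optimal up to a factor depending only on $N$ and $\delta$.

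We now compare Theorem 1 with (1).

*The earlier theorem.* Take $\mu=\rho=q=\eta=0$ and $\theta=\delta$. Then (9) becomes $s\ge NK+1$, and (10) becomes

$$
a\left(1-\delta\sqrt{1+k/N}\right)>\sqrt{(1+\delta)(1/k+1/N)}\;\varepsilon,\qquad k\in\{1,K\}. \tag{15}
$$

This follows from (1). The additional stopping rule $\|\mathbf r^j\|\le\varepsilon$ used in [3] causes no difficulty. While a block of $\Omega$ remains, Lemma 1 gives $\|\mathbf r^j\|\ge\sqrt{1-\delta}\,a-\varepsilon$, which exceeds $\varepsilon$ under (1).

*The order.* In the same setting, take $\theta=1$. Condition (15) is unchanged, but the order falls to

$$
s\ge N+\max\left\{K,\;1+\frac{2\delta}{1+\delta}N(K-1)\right\}. \tag{16}
$$

If $K\ge4N^2(N-1)$, the isometry bound in (1) implies $\delta\le1/(2N-1)$, and (16) reads $s\ge K+N$. The theorem of [3] then holds with $\delta_{K+N}$ in place of $\delta_{NK+1}$. For orthonormal blocks, order $K+N+1$ suffices once $K\ge N(N^2-1)$. When the second term of the maximum dominates and $d\ge2$, Theorem 2(ii) shows that the right side of (16) is within $N+1$ of a necessary order.

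*The tail.* For $\eta=0$, condition (10) follows from

$$
a\left(1-\delta\sqrt{1+K/N}\right)>\mu+\sqrt2\left(\delta\rho+\sqrt{1+\delta}\,\varepsilon\right).
$$

Suppose that $\delta\sqrt{1+K/N}\le1/2$, there is no noise, and the tail has $K$ blocks of norm $\mu$. With $q=K$, the condition $a>(2+\sqrt{2N})\mu$ suffices. Treating this tail as noise in (1) requires $a>2\sqrt{(1-\delta)K}\,\mu$.

*The noise.* Let $\mathbf v$ have $M_1$ independent $\mathcal N(0,\sigma^2)$ entries. By Gaussian concentration and a union bound, (4) holds with probability at least $1-p$ for

$$
\varepsilon=0,\qquad\eta=\sigma\sqrt{1+\delta}\left(\sqrt d+\sqrt{2\ln(L/p)}\right).
$$

For a sparse signal with $\theta=\delta$ and $\delta\sqrt{1+K/N}\le1/2$, condition (10) holds once $a\ge(2N+5)\eta$. Condition (1) instead requires $a>2\|\mathbf v\|$, which is about $2\sigma\sqrt{M_1}$.

## 4. Conclusion

Under the sharp bound $\delta<1/\sqrt{K/N+1}$, BgOMP finds a dominant block in every iteration even when the signal has a tail and the noise is only correlation-bounded, provided that (9) and (10) hold. For sparse signals with Euclidean noise and $K\ge4N^2(N-1)$, order $K+N$ is enough.

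The magnitude threshold is exact for $d\ge2$, $\varepsilon=0$, $\theta=\delta$, and the parameter range of Theorem 2(i). Exactness is not claimed outside that case. For $N\ge6$, a threshold of the same form gives support recovery in $K$ iterations under an isometry bound independent of $K$.

## Appendix

### A

The proofs average over sparse vectors, a technique developed for isometry constants by Cai and Zhang [13, 14]. Lemma 1 is a two-weight form of their comparison between constants of different orders [13].

*Proof of Lemma 1.* Put $n=|S|$, $b=s-|U|$, and $h(\mathbf z)=\mathbf z^T\mathbf H\mathbf z$. If $b\ge n$, then (6) follows from $\delta\le\theta$. Otherwise $1\le b<n$, and in particular $s\ge2$.

Write $\mathbf u=\mathbf z_U$, $\mathbf y=\mathbf z_S$, and $\kappa=n/b$. Let $B$ be a uniformly random subset of $S$ of size $b$. The block RIP gives

$$
|\mathbb E\,h(\mathbf u+\kappa\mathbf y_B)|\le\delta\left(\|\mathbf u\|^2+\kappa\|\mathbf y\|^2\right). \tag{A.1}
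$$

The variables $\kappa\mathbf 1_{\{i\in B\}}$ have mean $1$, variance $\kappa-1$, and pairwise covariance $-(\kappa-1)/(n-1)$. Therefore

$$
\mathbb E\,h(\mathbf u+\kappa\mathbf y_B)=h(\mathbf z)+\frac{\kappa-1}{n-1}\sum_{\substack{i,l\in S\\ i<l}}h(\mathbf y_{\{i\}}-\mathbf y_{\{l\}}).
$$

The last term has absolute value at most $(\kappa-1)\delta\|\mathbf y\|^2$. Hence

$$
|h(\mathbf z)|\le\delta\|\mathbf u\|^2+(2\kappa-1)\delta\|\mathbf y\|^2.
$$

For the constants in (5), $b\ge cn$ gives $(2\kappa-1)\delta\le\theta$.

Now suppose that the blocks are orthonormal and $b\ge1+\delta n/\theta$. The diagonal blocks of $\mathbf H$ vanish, so

$$
\mathbb E\,h(\mathbf u+\kappa\mathbf y_B)=h(\mathbf z)-(1-\kappa')h(\mathbf y),\qquad\kappa'=\frac{n(b-1)}{b(n-1)}\in(0,1).
$$

Applying this and (A.1) with $\mathbf u=0$ gives $|h(\mathbf y)|\le\delta(\kappa/\kappa')\|\mathbf y\|^2$. For general $\mathbf u$, it follows that

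$$
|h(\mathbf z)|\le\delta\|\mathbf u\|^2+\delta\frac{\kappa}{\kappa'}\|\mathbf y\|^2.
$$

Finally, $\delta\kappa/\kappa'=\delta(n-1)/(b-1)\le\theta$. The last assertion of the lemma follows from $\theta\le1$. ∎

*Proof of Lemma 2.* Write $\mathbf P_S^\perp(\mathbf A\mathbf x+\mathbf v'')=\mathbf A\mathbf z+\mathbf v''$, where $\mathbf z$ agrees with $\mathbf x$ off $S$. Orthogonality to $\mathbf A_S$ gives

$$
(\mathbf H\mathbf z)_S=-(\mathbf z_S+\mathbf w_S). \tag{A.2}
$$

Let $R$ index the nonzero blocks of $\mathbf x$ outside $U\cup S$. They belong to the tail. The polytope $\{p\in[0,1]^R:\sum p_i\le q\}$ has $0$–$1$ vertices. Hence there is a random set $B\subset R$ with $|B|\le q$ and $\mathbb P(i\in B)=p_i$. Put

$$
\mathbf Z=\mathbf z_{U\cup S}+\sum_{i\in B}\mathbf x_{\{i\}}/p_i.
$$

Then $\mathbb E\mathbf Z=\mathbf z$, and (3) gives $\mathbb E\|\mathbf Z_{U\cup B}\|^2\le\|\mathbf x_{U\cap\Omega}\|^2+\rho^2$.

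Let $\mathbf D$ be diagonal, equal to $\delta$ on $U\cup B$ and $\theta$ on $S$. By Lemma 1, the symmetric matrix $\mathbf D^{-1/2}\mathbf H\mathbf D^{-1/2}$, restricted to $U\cup B\cup S$, has norm at most one. Thus

$$
\frac{\|(\mathbf H\mathbf Z)_U\|^2}{\delta}+\frac{\|(\mathbf H\mathbf Z)_S\|^2}{\theta}\le\delta\|\mathbf Z_{U\cup B}\|^2+\theta\|\mathbf z_S\|^2.
$$

Taking expectations and using Jensen's inequality and (A.2), we get

$$
\frac{\|(\mathbf H\mathbf z)_U\|^2}{\delta}\le\delta\left(\|\mathbf x_{U\cap\Omega}\|^2+\rho^2\right)+\theta\|\mathbf z_S\|^2-\frac{\|\mathbf z_S+\mathbf w_S\|^2}{\theta}.
$$

For $\theta<1$, maximizing over $\mathbf z_S$ bounds the last two terms together by $\theta\|\mathbf w_S\|^2/(1-\theta^2)\le\delta\nu|S|\eta^2$. For $\theta=1$, they cancel because $\eta=0$.

It remains to observe that

$$
\mathbf g_U-\mathbf x_U-\mathbf w_U=(\mathbf H\mathbf z)_U+\mathbf A_U^T\mathbf P_S^\perp\mathbf v'.
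$$

The last vector has norm at most $\sqrt{1+\delta}\,\varepsilon$. ∎

### B

We give the embedding used in Step 1 of Theorem 2. Let the $d$ coordinates of the blocks act on $d$ mutually orthogonal measurement spaces. Least squares then separates across coordinates, and each block isometry constant is at most the largest of the corresponding scalar constants.

Use $\mathbf B$, the scalar signal, and the noise in the first coordinate. Use identity matrices and zero signal in coordinates $3,\dots,d$.

For the second coordinate, split $S$ into groups $J_1,\dots,J_{K-k}$ of size $N$, and choose $i_j\in J_j$. Give each $l\in J_j\setminus\{i_j\}$ the column $\sqrt{1-\tau^2}\,\mathbf e_l+\tau\mathbf e_{i_j}$. Give every other index $l$ the column $\mathbf e_l$. These columns have unit norm, and their Gram matrix is within $\delta$ of the identity for small $\tau>0$. Place the coefficient $M^{K-j}$ at $i_j$.

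After $J_1,\dots,J_{j-1}$ have been selected, the residual in the second coordinate is $\sum_{l\ge j}M^{K-l}\mathbf e_{i_l}$. Every block in $J_j$ then has correlation norm at least $\tau M^{K-j}$. Every other unselected block has correlation norm at most $M^{K-j-1}+C$, where $C$ bounds the contribution of the first coordinate and does not depend on $M$.

For large $M$, iteration $j$ therefore selects $J_j$. After all of $S$ has been selected, only the residual in the first coordinate remains. ∎

### C

*Proof of Theorem 3.* We track the ratio of a squared $\ell_1$ norm to a residual energy. Such a ratio underlies the classical rate estimate for orthogonal greedy approximation [15].

Suppose that $\Lambda_j=\Omega\setminus S_j$ is nonempty for every $j\le K$. Write $\beta=1+\delta$, $\lambda=\lambda_N$, and $a_i=\|\mathbf x_i\|$. Define

$$
\mathbf f^j=\mathbf P_{S_j}^\perp\mathbf A\mathbf x_\Omega,\qquad m_j=\|\mathbf x_{\Lambda_j}\|_{2,1},\qquad 
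V_j=\|\mathbf f^j\|^2+\lambda\beta\|\mathbf x_{\Lambda_j}\|^2,\qquad P_j=\frac{\beta m_j^2}{V_j}.
$$

By the Cauchy–Schwarz inequality and $\lambda\ge4/N$,

$$
0<P_j\le|\Lambda_j|/\lambda\le N|\Lambda_j|/4. \tag{C.1}
$$

Fix $j<K$. Let $J$ be the next selected set, and put

$$
I=J\cap\Omega,\qquad\gamma_i=\|\mathbf A_i^T\mathbf f^j\|,\qquad Q=\sum_{l\in J}\gamma_l^2.
$$

Apply Lemma 2 to the signal $\mathbf x_{\Omega^c}$, with an empty dominant set and $U=\{i\}$. It gives $\|\mathbf A_i^T(\mathbf r^j-\mathbf f^j)\|\le\Theta$ for all $i\notin S_j$. Hence $\gamma_i\le\gamma_l+2\Theta$ whenever $i\in\Lambda_j\setminus J$ and $l\in J$.

Put $\sigma_I=\sum_{i\in I}a_i/m_j$, and define

$$
\pi_l=\mathbf 1_{\{l\in I\}}\frac{a_l}{m_j}+\frac{1-\sigma_I}{N}\quad(l\in J).
$$

Expanding the squares gives

$$
\sum_{l\in J}\pi_l^2=\sum_{i\in I}\frac{a_i^2}{m_j^2}+\frac{1-\sigma_I^2}{N}\le\sum_{i\in I}\frac{a_i^2}{m_j^2}+\frac1N. \tag{C.2}
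$$

Since $\mathbf f^j$ is orthogonal to $\mathbf A_{S_j}$,

$$
\|\mathbf f^j\|^2\le\sum_{i\in\Lambda_j}\gamma_ia_i\le m_j\sum_{l\in J}\pi_l\gamma_l+2\Theta m_j.
$$

Lemma 1 gives $\|\mathbf f^j\|^2\ge(1-\delta)\|\mathbf x_{\Lambda_j}\|^2$, and we have $\|\mathbf x_{\Lambda_j}\|^2\ge am_j$. Together with (14), these inequalities yield

$$
V_j\le2\|\mathbf f^j\|^2-4\Theta m_j\le2m_j\sum_{l\in J}\pi_l\gamma_l. \tag{C.3}
$$

Least squares gives $\|\mathbf f^{j+1}\|^2\le\|\mathbf f^j-\beta^{-1}\mathbf A_J\mathbf A_J^T\mathbf f^j\|^2\le\|\mathbf f^j\|^2-Q/\beta$. Therefore

$$
V_{j+1}\le V_j-Q/\beta-\lambda\beta\sum_{i\in I}a_i^2. \tag{C.4}
$$

Let $D_j=(P_j-3N/4)_+$. We claim that

$$
D_{j+1}-D_j\ge\frac N4(1-|I|). \tag{C.5}
$$

First let $I=\emptyset$. Then $m_{j+1}=m_j$ and $\pi_l=1/N$. By (C.3), $Q\ge NV_j^2/(4m_j^2)$, so (C.4) gives $0<V_{j+1}\le V_j(1-N/(4P_j))$. Thus $P_j>N/4$ and

$$
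P_{j+1}\ge\frac{P_j^2}{P_j-N/4}\ge\max\{P_j+N/4,\;N\}.
$$

This proves (C.5) in the first case.

Now let $I\ne\emptyset$. If $P_j\le3N/4$, then (C.5) is immediate. Otherwise put $\omega=m_j/V_j$ and $y_i=\beta\omega a_i=P_ja_i/m_j$. From $m_{j+1}^2/V_{j+1}\ge2\omega m_{j+1}-\omega^2V_{j+1}$ and (C.4),

$$
P_{j+1}-P_j\ge\omega^2Q-\sum_{i\in I}(2y_i-\lambda y_i^2). \tag{C.6}
$$

Let $u$ attain the minimum in (13), and put $G=Nu(1-u)\le N/4$. Using $\sum_l(\omega\gamma_l-uN\pi_l)^2\ge0$, followed by (C.2), (C.3), and $P_j>3N/4$, we obtain

$$
\omega^2Q\ge2uN\omega\sum_l\pi_l\gamma_l-u^2N^2\sum_l\pi_l^2\ge G-\frac{16u^2}{9}\sum_{i\in I}y_i^2.
$$

Since $\lambda-16u^2/9=1/G$, inequality (C.6) becomes

$$
P_{j+1}-P_j\ge G-\sum_{i\in I}\left(2y_i-\frac{y_i^2}{G}\right)\ge(1-|I|)G\ge\frac N4(1-|I|).
$$

As $D_j=P_j-3N/4$ here, (C.5) follows.

Summing (C.5) over $j=0,\dots,K-1$ gives $D_K\ge N|\Lambda_K|/4$. However, (C.1) and $\Lambda_K\ne\emptyset$ give $D_K<N|\Lambda_K|/4$. This contradiction proves that $\Omega\subset S_K$. ∎

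## Data Availability

No data were used in this study.
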